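# Limits of Joint Feature Maps: Exponential Gaps between Slack Re-scaling, Margin Re-scaling and Pairwise Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin methods for structured outputs score each input-output pair through a joint feature map, and their guarantees depend on the ratio of feature radius to margin. This paper asks how much the scoring architecture can lose when the joint kernel is chosen in the best possible way. For all large $M$ and all $K\ge M$, we construct a family of targets with $K$ outputs that has ratio at most $M$ if features may be attached to pairs of outputs. Every joint feature map has ratio $K^{\Omega(\sqrt M)}$ on this family, under slack or margin re-scaling and for every loss. For $K\ge M^2$, we construct a second family on which margin re-scaling, with a tree loss of exponential range, has ratio at most $M$. On this family slack re-scaling has ratio $M^{\Omega(\sqrt M)}$ for every joint feature map. An upper bound of $K^{O(\sqrt M)}$ shows that the first exponent is optimal up to a constant factor, and that the second is optimal when $K$ is polynomial in $M$. We also give a sequence labeling problem of length $K$ on which margin re-scaling, with a loss of the same kind, has constant ratio, whereas the best ratio for slack re-scaling is $\Theta(K^{1/3})$.

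## 1. Introduction

We study which mappings from inputs $x$ to discrete outputs $y$ can be represented with a large margin. In the framework of Tsochantaridis et al. (2005), one designs a joint feature map $\Psi(x,y)$ and predicts the output that maximizes $\langle w,\Psi(x,y)\rangle$. A loss enters by re-scaling either the slack variables or the margin, the latter following Taskar et al. (2004). Since $\Psi$ may come from any kernel, one might expect that a problem solvable with a large margin always has a good joint feature map.

The cutting plane algorithm of that paper suggests a test of this expectation. It sees only the constraint vectors $\Psi(x,y)-\Psi(x,z)$, and its analysis never uses that they are differences. Indeed, Proposition 17 there handles margin re-scaling by dividing them by the loss. The algorithm therefore accepts three increasingly general kinds of constraint vector: differences, differences divided by a loss, and arbitrary antisymmetric features of two outputs.

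We show that each generalization can improve the radius-margin ratio exponentially, even against the best kernel for the preceding one. Let there be $K$ outputs, and suppose that the more general representation has a ratio $M$ above an absolute constant.

- Passing from pairwise comparisons to joint feature maps raises the ratio to $K^{\Theta(\sqrt M)}$ in the worst case, for all $K\ge M$ (Theorem 8).
- Passing from margin re-scaling, with an unrestricted loss, to slack re-scaling also raises it to $K^{\Theta(\sqrt M)}$ in the worst case, for $M^2\le K\le M^{O(1)}$ (Theorem 10).

The closest comparison of architectures is by Daniely et al. (2012). They show that all-pairs linear classifiers strictly contain linear multiclass SVMs on the same input features. This leaves open whether a kernel closes the gap, as the experiments of Rifkin and Klautau (2004) might suggest. Our bounds allow every kernel, including those that do not factor over inputs and outputs. Features on pairs of candidates are familiar from the preference functions of Cohen et al. (1999). The two re-scalings have been compared by the cost of inference (Choi et al., 2016) and as convex extensions of the loss (Blaschko, 2016). We are not aware of an earlier separation that holds for all kernels.

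For binary targets, limitations of all kernels are well known (Ben-David et al., 2002). There are strong lower bounds for decision lists (Beigel, 1994; Buhrman et al., 2007) and for intersections of halfspaces (Sherstov, 2013; Tiegel, 2024). These do not answer our question. With two outputs the three representations coincide. With more outputs, a joint feature map already describes each class as an intersection of halfspaces, so a class that is hard as a binary concept need not be hard for the framework. One has to show that all $K$ scores cannot be chosen consistently. Our upper bound, in contrast, is a direct adaptation of Klivans and Servedio (2008) and Beygelzimer et al. (2019).

Section 2 defines the three ratios and gives the upper bound. Section 3 proves the lower bounds, and Section 4 treats multiclass classification and label sequences.

## 2. Large Margin Representations

Let $\mathcal Y$ be a set of $K\ge2$ outputs. A *task* $\mathcal H$ is a finite family of targets on a finite input set $\mathcal X$. A target is a partial function $h$ from $\mathcal X$ to $\mathcal Y$, whose domain plays the role of the support of the input distribution. Features take values in a Hilbert space and may depend on the whole task. Each target has its own weight vector $w_h$, with $\|w_h\|\le1$.

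### 2.1 Three Radius-Margin Ratios

Each ratio is the infimum of the numbers $L$ for which the stated conditions can be met. The first condition is required for all $h$, all $x$ in the domain of $h$, and all $z\ne h(x)$. The second is required for all $x$ and all $y\ne z$.

**Slack re-scaling.** When the slacks vanish, the constraints do not depend on the loss. The ratio $R_s(\mathcal H)$ is defined by
$$\langle w_h,\Psi(x,h(x))-\Psi(x,z)\rangle\ge1,\qquad \|\Psi(x,y)-\Psi(x,z)\|\le L .$$

**Margin re-scaling.** Here we also optimize over all losses with $\triangle(y,z)>0$ for $y\ne z$. The ratio $R_m(\mathcal H)$ is defined by
$$\langle w_h,\Psi(x,h(x))-\Psi(x,z)\rangle\ge\triangle(h(x),z),\qquad \|\Psi(x,y)-\Psi(x,z)\|\le L\,\triangle(y,z).$$

**Pairwise comparison.** A comparison map satisfies $\Gamma(x,y,z)=-\Gamma(x,z,y)$. The prediction is the output that wins all its comparisons. The ratio $R_c(\mathcal H)$ is defined by
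$$\langle w_h,\Gamma(x,h(x),z)\rangle\ge1,\qquad \|\Gamma(x,y,z)\|\le L .$$

### 2.2 Discussion

Taking the zero-one loss gives $R_m\le R_s$. Dividing $\Psi(x,y)-\Psi(x,z)$ by $\min\{\triangle(y,z),\triangle(z,y)\}$ gives a comparison map. Hence
$$R_c\le R_m\le R_s .$$

The three ratios have the same algorithmic meaning. Normalize the constraints to have right-hand side 1, and run the hard-margin algorithm of Tsochantaridis et al. (2005) with precision $\varepsilon$. By their Corollary 11, each added constraint raises the dual objective by at least $\varepsilon^2/(2L^2)$. That objective is at most $1/2$, so at most $L^2/\varepsilon^2$ constraints are added. Exhaustive search finds the most violated constraint of an example with $K-1$ inner products.

If margin re-scaling achieves ratio $L$ with a loss $\triangle$, then $R_s\le L\max\triangle/\min\triangle$, where both extremes are over distinct outputs. An exponential gap between the two re-scalings therefore requires a loss of exponential range.

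### 2.3 From Comparisons to Joint Feature Maps

**Proposition 1** *There is an absolute constant $C$ such that, for $M\geq 1$, $R_c(\mathcal H)\le M$ implies $R_s(\mathcal H)\le K^{C\sqrt M}$.*

**Proof** The infimum defining $R_c$ is attained, by compactness of bounded Gram matrices. Let $T_d$ be the Chebyshev polynomial of degree $d=\lceil\sqrt M\log_9(4K)\rceil$, and put
$$p(t)=T_d(1+1/M-t)^2=\sum_{\ell=0}^{2d}p_\ell t^\ell .$$
Then $p\ge0$ everywhere and $p\le1$ on $[1/M,1]$. For $t\le-1/M$ we have
$$p(t)\ge\tfrac14(1+2/\sqrt M)^{2d}\ge\tfrac14\,9^{d/\sqrt M}\ge K .$$
The Chebyshev recurrence gives $\sum_\ell|p_\ell|\le49^d$.

Give output $y$ the score $-\sum_{z\ne y}p(\langle w_h,\Gamma(x,y,z)\rangle/M)$. The correct output scores at least $1-K$, and every other output scores at most $-K$. The score is the inner product of the vector $(2d+1)^{-1/2}\bigoplus_{\ell\le 2d}w_h^{\otimes\ell}$, which has norm at most 1, with
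$$\Psi(x,y)=-\sqrt{2d+1}\,\sum_{z\ne y}\bigoplus_{\ell\le2d}p_\ell\,(\Gamma(x,y,z)/M)^{\otimes\ell}.$$
Finally, $\|\Psi(x,y)\|\le\sqrt{2d+1}\,K\,49^d=K^{O(\sqrt M)}$. ■

## 3. Lower Bounds for Arbitrary Joint Kernels

We first reduce statements about kernels to statements about moments. We then construct distributions whose moments hide the presence of a positive coordinate. Arranging these distributions in a cycle gives the first separation, and arranging them in a chain gives the second.

### 3.1 From Kernels to Moments

For a finitely supported signed measure $\tau$ on the Euclidean ball of radius $1/2$, let $\|\tau\|_1=\sum_u|\tau(u)|$ be its variation, and define
$$\|\tau\|_*=\sup_{\ell\ge0}\Big\|\int u^{\otimes\ell}\,d\tau(u)\Big\| .$$
This is a norm, because polynomials interpolate any function on a finite set. It is at most $\|\tau\|_1$, and for a nonnegative measure it equals the mass. The *scaled product* of $\tau_1,\dots,\tau_r$ is the image of their product under $(u_1,\dots,u_r)\mapsto(u_1,\dots,u_r)/\sqrt r$.

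**Lemma 2** *If $\tau$ annihilates all polynomials of degree at most $d$, then $\|\tau\|_*\le2^{-d}\|\tau\|_1$. The scaled product of $\tau_1,\dots,\tau_r$ has $\|\cdot\|_*$-norm at most $\prod_i\|\tau_i\|_*$.*

**Proof** The first claim follows from $\|u^{\otimes\ell}\|\le2^{-\ell}$. For the second, use
$$\Big\|\int u^{\otimes\ell}d\tau\Big\|^2=\iint\langle u,u'\rangle^\ell\,d\tau\,d\tau .$$
By the multinomial theorem, $(\frac1r\sum_i\langle u_i,u_i'\rangle)^\ell$ is a convex combination of products $\prod_i\langle u_i,u_i'\rangle^{\ell_i}$. Each product integrates to at most $\prod_i\|\tau_i\|_*^2$. ■

For an affine function $g(u)=\langle v,u\rangle+b$, write $\|g\|=\|(v,b)\|$. The next lemma turns a labeled point set into a task. It averages a kernel over the orthogonal group, a device also used by Daniely et al. (2014).

**Lemma 3** *Let $Q$ be a finite subset of the ball of radius $1/2$ in $\mathbb R^p$, labeled by $y:Q\to\mathcal Y$, and let $\delta>0$ be sufficiently small. There is a task with the following properties.*

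*(a) There are unit weights $w_h$ and feature maps $\Phi_g$, depending linearly on the affine function $g$, with $\|\Phi_g(x)\|=\sqrt2\|g\|$. Whenever $h(x)$ is defined, some $u\in Q$ with $y(u)=h(x)$ satisfies $|\langle w_h,\Phi_g(x)\rangle-g(u)|\le2\delta\|g\|$ for all $g$.*

*(b) For each $u\in Q$ there is a distribution $P_u$ on pairs $(h,x)$ with $h(x)=y(u)$, such that the following holds. For arbitrary weights $\|w_h\|\le1$ and an arbitrary map $\Phi$ with $\|\Phi(x)\|\le L$, the function $f(u)=\mathbb E_{P_u}\langle w_h,\Phi(x)\rangle$ satisfies*
$$\Big|\int f\,d\tau\Big|\le2L\|\tau\|_*\quad\text{for every signed measure }\tau\text{ on }Q. \tag{1}$$

**Proof** Take $n$ large. Let $\mathcal X$ be a finite $\delta$-net of the orthogonal group $O(n)$ in operator norm, and index the targets by a finite $\delta$-net of the sphere $S^{n-1}$. Write $[\cdot]$ for Borel rounding to either net. Set $h_v(x)=y(u)$ if the vector of the first $p$ coordinates of $x^\top v$ is within $2\delta$ of some $u\in Q$. For small $\delta$ this $u$ is unique.

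For (a), take $w_{h_v}=(v,1)/\sqrt2$. For $g(u)=\langle v',u\rangle+b$, take $\Phi_g(x)=\sqrt2\,(x(v',0),b)$.

For (b), let $O$ be Haar distributed on $O(n)$. Put $\hat u=(u,\sqrt{1-\|u\|^2}\,e)$, where $e$ is an independent uniform standard basis vector of $\mathbb R^{n-p}$. Let $P_u$ be the law of $(h_{[O\hat u]},[O])$. Since $\|[O]^\top[O\hat u]-\hat u\|\le2\delta$, the label is $y(u)$.

Write $W(v)$ for the weight of the target $h_{[v]}$. The kernel $\mathbb E_O\langle W(Ov),W(Ov')\rangle$ is positive semidefinite and rotation invariant. It is continuous, because translation is continuous in $L^2(O(n))$. By the theorem of Schoenberg (1942), such a kernel equals $\psi(\langle v,v'\rangle)$, where
$$\psi=\sum_{\ell\ge0}c_\ell G_\ell,\qquad c_\ell\ge0,\qquad \sum_\ell c_\ell=\psi(1)\le1,$$
and the $G_\ell$ are the Gegenbauer polynomials of $S^{n-1}$ normalized by $G_\ell(1)=1$.

Laplace's formula states that $G_\ell(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^\ell$, where $\zeta$ is a coordinate of a uniform point of $S^{n-2}$. The base lies in the closed unit disc and tends to $t$ in probability as $n\to\infty$. The power functions are equicontinuous at interior points of the disc. Hence $\sup_\ell|G_\ell(t)-t^\ell|\to0$ for each $|t|<1$.

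Independent lifts $\hat u,\hat u'$ have inner product $\langle u,u'\rangle$ except with probability $1/(n-p)$. The Cauchy-Schwarz inequality now gives
$$\Big|\int f\,d\tau\Big|^2\le L^2\iint\mathbb E\,\psi(\langle\hat u,\hat u'\rangle)\,d\tau\,d\tau\le L^2\big(\|\tau\|_*^2+o(1)\|\tau\|_1^2\big).$$
The $o(1)$ term depends only on $Q$ and $n$. The two norms are equivalent on measures supported by $Q$, so (1) holds for large $n$. ■

By part (a), if affine scores or comparisons achieve a ratio $L$ on $Q$, then for small $\delta$ the corresponding ratio of the task is at most $2L$.

### 3.2 Hiding a Positive Coordinate

Let $d$ be a large even integer. All estimates below hold once $d$ exceeds an absolute constant, which we do not optimize. Define probabilities
$$\nu_\ell\ \propto\ \frac{e^{-\ell^2/(2d)}}{1+\ell^2},\qquad \ell=0,\dots,d .$$
The normalizing sum lies in $[1,3]$, so $\nu_0\ge1/3$. Interpolation at squares, and the decay of its coefficients, are familiar from dual polynomials for the OR function (Špalek, 2008; Bun et al., 2018).

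**Lemma 4** *For every $b\ge1$ there are coefficients with $|\omega_\ell|\le e^{4b}\nu_\ell$ such that $p(-b^2)=\sum_{\ell=0}^d\omega_\ell\,p(\ell^2)$ for all polynomials $p$ of degree at most $d$.*

**Proof** Put $\Pi=\prod_{i=1}^d(1+b^2/i^2)\le\sinh(\pi b)/(\pi b)$. The Lagrange coefficients satisfy $\omega_0=\Pi$ and, for $\ell\ge1$,
$$|\omega_\ell|=\prod_{i\ne\ell}\frac{b^2+i^2}{|\ell^2-i^2|}=2\Pi\,\frac{b^2}{b^2+\ell^2}\,\frac{(d!)^2}{(d-\ell)!\,(d+\ell)!}.$$
The last fraction equals $\prod_{i=1}^\ell(1-\frac{\ell}{d+i})\le e^{-\ell^2/(2d)}$. Thus $|\omega_\ell|\le6\Pi b^2\nu_\ell\le be^{\pi b}\nu_\ell\le e^{4b}\nu_\ell$ for every $\ell$. ■

For the rest of Section 3, set
$$a=\frac{\ln d}{4000},\qquad \gamma=\frac{a^2}{20d^2},\qquad D=e^{40a}=d^{1/100},\qquad k=\lceil d^{11/10}\rceil,\qquad \eta=e^{-d/70}.$$
Given a large $M$, we will take the largest even $d$ with $35/\gamma\le M$. Then
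$$d=\Theta(\sqrt M\ln M),\qquad \ln k=\Theta(\ln M). \tag{2}$$

The *nonpositive nodes* are the numbers $-\ell^2/(20d^2)$ for $0\le\ell\le d$, and we regard $\nu$ as a distribution on them. The *positive nodes* are $s_\ell=\gamma+\ell^2/(20d^2)\le1/10$. A positive node is *shallow* if it is at most $100\gamma$, and *deep* otherwise. There are at most $11a$ shallow nodes.

**Corollary 5** *There are coefficients $\omega'_\ell$ such that $p(0)=\sum_\ell\omega'_\ell\,p(s_\ell)$ whenever $\deg p\le d/2$. They satisfy $|\omega'_\ell|\le e^{4a}\nu_\ell$ at all positive nodes, and $|\omega'_\ell|\le2e^{-a}\nu_\ell$ at deep nodes.*

**Proof** Let
$$V(s)=\frac{T_{d/2}(1+2000\gamma-20s)}{T_{d/2}(1+2000\gamma)} .$$
The denominator is at least $\frac12(1+10\sqrt2\,a/d)^{d/2}\ge\frac12e^{5a}$. So $V(0)=1$, $|V|\le1$ on $[0,1/10]$, and $|V|\le2e^{-5a}$ on $[100\gamma,1/10]$. Apply Lemma 4 with $b=a$ to the polynomial $t\mapsto(pV)(\gamma+t/(20d^2))$. ■

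A *block* is a vector of $k$ nodes. From $e^t-1\le te^t$ we get
$$\int(e^{dt^2}-1)\,d\nu(t)\le d^{-3}\sum_\ell\ell^2e^{-\ell^2/(4d)}=O(d^{-3/2}).$$
Consequently
$$\int(e^{d\|u\|^2}-1)\,d\nu^k(u)=O(d^{-2/5}),\qquad \nu^k(\|u\|>1/8)\le2e^{-d/64}, \tag{3}$$
and the same bounds hold with $k-1$ coordinates.

Let $\beta$ be $\nu^{k-1}$ conditioned on norm at most $1/8$. For a node $s$, let $\mu_j^s$ be the law of a block whose $j$-th coordinate is $s$ and whose other coordinates have law $\beta$. Such blocks have norm at most $1/6$.

**Lemma 6** *Let $\pi$ be a distribution on shallow nodes, and put $\mu_j=\int\mu_j^s\,d\pi(s)$. There are signed measures $\sigma_1,\dots,\sigma_k$ on nonpositive blocks of norm at most $1/8$, whose average $\bar\sigma$ is a probability measure, with the following properties.*

*(a) Pointwise, $|\sigma_j|\le2D\bar\sigma$, $\ \bar\sigma\le2\nu^k$, and $\bar\sigma\le\frac8k\sum_j\mu_j^0$.*

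*(b) The difference $\mu_j-\sigma_j$ is a sum of two signed measures on blocks of norm at most $1/6$. One annihilates polynomials of degree at most $d$ and has variation at most $2D$. The other has variation at most $\eta/2$. In particular, $\|\mu_j-\sigma_j\|_*\le\eta$.*

**Proof** Every shallow node has the form $b^2/(20d^2)$ with $1\le b\le10a$. Apply Lemma 4 to $t\mapsto p(-t/(20d^2))$ and average over $\pi$. This gives a function $\varphi$ with $|\varphi|\le D$ such that $\int p\,d\pi=\int p\varphi\,d\nu$ whenever $\deg p\le d$. In particular $\int\varphi\,d\nu=1$.

Put $\bar\varphi(u)=\frac1k\sum_j\varphi(u_j)$. Let $G$ be the event that $\|u\|\le1/8$, that $|\bar\varphi(u)-1|\le1/2$, and that at least $k/4$ coordinates are zero. By (3) and Hoeffding's inequality,
$$\nu^k(G^c)\le2e^{-d/64}+2e^{-k/(8D^2)}+e^{-k/72}\le3e^{-d/64}.$$
Define $\sigma_j=Z^{-1}\varphi(u_j)\mathbf 1_G\,\nu^k$, where $Z=\int_G\bar\varphi\,d\nu^k=1+O(De^{-d/64})$. Then $\bar\sigma=Z^{-1}\bar\varphi\,\mathbf 1_G\,\nu^k$, which gives the first two bounds in (a). On $G$ we have $\mu_j^0\ge\mathbf 1\{u_j=0\}\,\nu^k$, which gives the third.

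Let $\tilde\sigma_j$ be the product of $\varphi\nu$ in coordinate $j$ with $\beta$ in the other coordinates. Then $\mu_j-\tilde\sigma_j$ annihilates polynomials of degree at most $d$ and has variation at most $1+D$. Both $\tilde\sigma_j$ and $\sigma_j$ are within variation $O(D^2e^{-d/64})$ of $\varphi(u_j)\nu^k$. This proves the decomposition in (b), and Lemma 2 gives the norm bound. ■

Using concentration to make an average of signed measures positive is similar in spirit to the hardness amplification of Bouland et al. (2017).

### 3.3 Comparisons versus Joint Feature Maps

We first combine blocks to obtain the correct dependence on $K$. The expansion in the proof is a form of block composition of dual polynomials (Sherstov, 2013). We add a sampling step, which keeps the resulting classes far apart.

**Proposition 7** *There is an absolute constant $c>0$ such that the following holds for large $M$ and $K\ge M$. There are finitely supported probability measures $\mu_A,\mu_B$ on a ball of radius $1/2$, and affine functions $g_1,\dots,g_N$ with $3N\le K$ and $\|g_q\|\le2$, such that:*

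*(a) on the support of $\mu_A$, every $g_q$ is at most $-\gamma/5$;*

*(b) at each point of the support of $\mu_B$, one $g_q$ is at least $\gamma/5$ and all others are at most $-\gamma/5$;*

*(c) $\|\mu_A-\mu_B\|_*\le K^{-c\sqrt M}$.*

**Proof** Use Lemma 6 with $\pi$ concentrated at $\gamma$, and put $\bar\mu=\frac1k\sum_j\mu_j$. If $K<k^5$, take $\mu_A=\bar\sigma$, $\mu_B=\bar\mu$ and $g_j(u)=u_j-\gamma/2$. By (2), $3k\le M$ and $\eta\le K^{-c\sqrt M}$.

Otherwise let $r=\lfloor2\ln K/\ln k\rfloor\ge10$ and $t=\lfloor r/50\rfloor$. All products below are scaled products of $r$ blocks.

*Truncation.* For $I\subseteq[r]$ and $\mathbf j\in[k]^r$, let $\mu_{I,\mathbf j}$ have the factor $\mu_{j_i}$ for $i\in I$ and the factor $\bar\sigma$ elsewhere. Let $\mu_I$ be its average over $\mathbf j$, and put $\varrho=\sum_{|I|\le t}\mu_I$.

Expand each factor $\mu_{j_i}$ as $\sigma_{j_i}+(\mu_{j_i}-\sigma_{j_i})$. Let $U_{I,\mathbf j}$ be the sum of the terms with at most $t$ difference factors. Lemmas 2 and 6 give
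$$\|\mu_{I,\mathbf j}-U_{I,\mathbf j}\|_*\le4^r\eta^{t+1},\qquad |U_{I,\mathbf j}|\le(4D)^rk^t\varrho . \tag{4}$$
The first bound uses $\|\sigma_j\|_*\le2$. The second uses $|\sigma_j|\le2D\bar\sigma$ and $|\mu_j-\sigma_j|\le k\bar\mu+2D\bar\sigma$.

*Interpolation.* Let $U_I$ be the average of $U_{I,\mathbf j}$ over $\mathbf j$. It is the sum, over $J\subseteq I$ with $|J|\le t$, of the product with factors $\bar\mu-\bar\sigma$ on $J$ and $\bar\sigma$ elsewhere. So $U_I$ is a multilinear polynomial of degree at most $t$ in the indicator vector of $I$, and $U_I=\mu_I$ when $|I|\le t$. Möbius inversion around the full set gives
$$U_I=\sum_{\substack{J\subseteq[r]\setminus I\\|J|\le t}}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,U_{[r]\setminus J'} .$$
Summing over $|I|\le t$, we obtain
$$\varrho=\sum_{|I|\ge r-t}\lambda(I)\,U_I,\qquad H:=\sum_I|\lambda(I)|\le6^r .$$

*Sampling.* Draw $N'=\lceil k^{r/5}\rceil$ independent pairs $(I_q,\mathbf j_q)$, with $I_q\sim|\lambda|/H$ and $\mathbf j_q$ independently uniform. Let $\epsilon_q$ be the sign of $\lambda(I_q)$, and put
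$$U=\frac H{N'}\sum_q\epsilon_q\,U_{I_q,\mathbf j_q}.$$
By (4), $U$ vanishes outside the support of $\varrho$, which has at most $(d+2)^{kr}$ points. At each such point, $U/\varrho$ is an average of independent variables of mean 1, bounded in absolute value by $(24D)^rk^t\le k^{r/25}$. By Hoeffding's inequality, $U\ge\varrho/2$ fails with probability at most
$$(d+2)^{kr}\exp(-k^{3r/25}/8)<1/2 .$$
The probability that some two words $\mathbf j_q$ agree in more than $r/2$ positions is at most $N'^2\,2^rk^{-r/2}<1/2$. Fix a sample for which neither failure occurs.

Let $\mu_B$ and $\mu_A$ be the normalizations of the nonnegative measures
$$\frac H{N'}\sum_{\epsilon_q=1}\mu_{I_q,\mathbf j_q}\qquad\text{and}\qquad U+\frac H{N'}\sum_{\epsilon_q=-1}\mu_{I_q,\mathbf j_q},$$
respectively. By (4), these two measures differ by at most $24^r\eta^{t+1}$ in $\|\cdot\|_*$, and hence also in mass. The second has mass at least $1/2$. Therefore
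$$\|\mu_A-\mu_B\|_*\le4\cdot24^r\eta^{t+1}\le e^{-dr/4000},$$
and (2) gives (c).

*Separation.* For each $q$ with $\epsilon_q=1$, define
$$g_q\big((u_1,\dots,u_r)/\sqrt r\big)=\frac\gamma5+\frac1r\sum_{i\in I_q}\big(u_{i,j_{q,i}}-\gamma\big).$$
There are at most $N'\le K/3$ such functions, each of norm at most 2. On the support of $\mu_{I_q,\mathbf j_q}$, the value is $\gamma/5$.

On all the supports involved, every summand is nonpositive. On the support of any other sampled measure, at least $r/2-t$ summands are at most $-\gamma$. On the support of $\varrho$, at least $r-2t$ of them are. In both cases $g_q\le-\gamma/5$, which proves (a) and (b). ■

This configuration is still easy for a joint feature map, since the scores $0,g_1,\dots,g_N$ classify it. The obstruction appears when three copies are arranged so that each must outscore another. The pattern is that of the subcubes $10{*}$, ${*}10$, $0{*}1$, known from partitions that do not arise from decision trees (see Savický, 2002).

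**Theorem 8** *There are absolute constants $c,C,M_0>0$ such that, for $K\ge M\ge M_0$, some task with $K$ outputs satisfies*
$$R_c\le M\qquad\text{and}\qquad R_s\ge R_m\ge K^{c\sqrt M}.$$
*Every task with $K$ outputs and $R_c\le M$ satisfies $R_m\le R_s\le K^{C\sqrt M}$.*

**Proof** The last claim is Proposition 1. For the first, take the objects of Proposition 7 and put $\theta=\|\mu_A-\mu_B\|_*$. Let $B_q$ be the part of the support of $\mu_B$ on which $g_q>0$.

Draw $i\in\mathbb Z_3$ uniformly. Then draw independently
$$u_i\sim\mu_B,\qquad u_{i+1}\sim\mu_A,\qquad u_{i+2}\sim\mu_B,$$
and put $u=(u_0,u_1,u_2)/\sqrt3$. If $u_i\in B_q$ and $u_{i+2}\in B_{q'}$, the label of $u$ is $Y=(i,q)$ and its *rival* is $Z=(i+2,q')$. Apply Lemma 3 to the labeled support $Q$ of $u$.

*Comparisons.* The function $g_q(u_i)$ separates class $(i,q)$ from class $(i,q')$ for $q'\neq q$. The function $-g_{q'}(u_{i+1})$ separates class $(i,q)$ from class $(i+1,q')$. These cases cover all unordered pairs of classes. Each function has norm at most $2\sqrt3$, and has absolute value at least $\gamma/5$ on its two classes. Unused outputs are beaten by constant comparisons. Thus $R_c\le20\sqrt3/\gamma\le M$.

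*Joint feature maps.* Fix any $\Psi$ and any weights in the unit ball. Define
$$f_y(u)=\mathbb E_{P_u}\langle w_h,\Psi(x,y)\rangle,\qquad \rho(y,z)=\max_x\|\Psi(x,y)-\Psi(x,z)\|,$$
and note that $\rho$ is a pseudometric. Let $\tau_y$ be the signed measure
$$\tau_y(\cdot)=\Pr(u\in\cdot\,,\ Y=y)-\Pr(u\in\cdot\,,\ Z=y).$$
For $y=(i,q)$, listing the factors in the order $i,i+1,i+2$, we have
$$\tau_y=\tfrac13\,\mu_B|_{B_q}\otimes(\mu_A\otimes\mu_B-\mu_B\otimes\mu_A).$$
Lemma 2 gives $\|\tau_y\|_*\le2\theta\Pr(Y=y)$. Moreover $\sum_y\tau_y=0$. For any fixed output $y'$, (1) therefore yields
$$\mathbb E[f_Y(u)-f_Z(u)]=\sum_y\int(f_y-f_{y'})\,d\tau_y\le4\theta\,\mathbb E\rho(Y,y').$$

Average over $y'$ distributed as an independent copy $Y'$ of $Y$. Conditionally on different first components, $\rho(Y,Y')$ has mean $\mathbb E\rho(Y,Z)$. Conditionally on equal first components, its mean is at most $2\mathbb E\rho(Y,Z)$, by the triangle inequality through an independent rival. Hence
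$$\mathbb E[f_Y(u)-f_Z(u)]\le8\theta\,\mathbb E\rho(Y,Z). \tag{5}$$

Suppose that margin re-scaling achieves ratio $L$. Then the left side of (5) is at least $\mathbb E\triangle(Y,Z)$, and the right side is at most $8\theta L\,\mathbb E\triangle(Y,Z)$. So $L\ge1/(8\theta)$, and the claim follows after decreasing $c$. ■

Inequality (5) concerns averages, so it also covers soft margins. We state this for the zero-one loss, where the two re-scalings coincide and $w=0$ has slack 1 on every example.

**Corollary 9** *Consider the task of Theorem 8, any $B>0$, and any $\Psi$ with $\|\Psi(x,y)-\Psi(x,z)\|\le R$ for all $x,y,z$. There are a target and a distribution on its domain under which every $w$ with $\|w\|\le B$ has expected slack at least $1-BR\,K^{-c\sqrt M}$.*

**Proof** Draw $u$ as above and then $(h,x)\sim P_u$. For each $h$ of positive probability, let $w_h$ minimize the expected slack under the conditional law of $x$, subject to $\|w_h\|\le B$. The slack is at least $1-\langle w_h,\Psi(x,Y)-\Psi(x,Z)\rangle$. By (5), its overall mean is at least $1-8\theta BR$. Some target attains at least this mean. ■

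### 3.4 Margin Re-scaling versus Slack Re-scaling

The second task asks for the last positive coordinate of a vector. It has no cycle, and linear scores of geometrically increasing scale solve it. We show that no kernel avoids exponential growth of the score differences.

The idea of growing a quantity block by block comes from Beigel (1994). His argument uses two outputs that win alternately. Here an output that has been overtaken never wins again, so we track the lead over a changing reference output and use Lemma 6 to transfer that lead between blocks.

**Theorem 10** *There are absolute constants $c,M_0>0$ such that, for $M\ge M_0$ and $K\ge M^2$, some task with $K$ outputs satisfies*
$$R_m\le M\qquad\text{and}\qquad R_s\ge M^{c\sqrt M}.$$
*The first bound is achieved with a tree loss. For $K\le M^{O(1)}$, the exponent in the second bound is optimal up to a constant factor.*

**Proof** Optimality follows from $R_c\le R_m$ and Proposition 1.

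Let $m=\lceil d^{6/5}\rceil$. By (2), $mk<M^2$. Let $Q\subset\mathbb R^{K-1}$ consist of all concatenations of $m$ blocks with total norm at most $1/2$, padded with zeros. Label each point by the index of its last positive coordinate, or by 0 if there is none. Apply Lemma 3.

*Margin re-scaling.* With $\Lambda=4/\gamma$, take
$$g_0=0,\qquad g_y(u)=\Lambda^y(u_y-\gamma/2)\quad(y\ge 1),\qquad \triangle(y,z)=\tfrac\gamma4\Lambda^{\max\{y,z\}}\quad(y\ne z).$$
This loss is the height of the first common ancestor in a caterpillar tree with geometric heights. Let $y$ be the label of $u$. If $z>y$, then $g_y(u)\ge0$ and $g_z(u)\le-\Lambda^z\gamma/2$. If $z<y$, then $g_y(u)\ge\Lambda^y\gamma/2$ and $g_z(u)\le\Lambda^y\gamma/4$. So all margin constraints hold. Also $\|g_y-g_z\|\le(8/\gamma)\triangle(y,z)$, which gives $R_m\le16/\gamma\le M$.

*Setup for the lower bound.* Suppose that slack re-scaling achieves a ratio $L\le e^{d/100}$. By (2), it suffices to derive a contradiction. Put
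$$f_y(u)=\mathbb E_{P_u}\langle w_h,\Psi(x,y)-\Psi(x,0)\rangle$$
on $Q$, and $f_y=0$ outside $Q$. Then $|f_y|\le L$ and (1) holds. The score of the correct label is at least every other score everywhere, and exceeds it by at least 1 on $Q$.

Use Lemma 6 with $\pi$ uniform on the shallow nodes. We draw the blocks independently, each in one of the following states.

- In state $A$, the block has law $\bar\sigma$.
- In state $s$, where $s$ is zero or a positive node, we draw a uniform *mark* $j\in[k]$ and then draw the block from $\mu_j^s$.
- In state $B$, we draw $s\sim\pi$ and use state $s$.

For a marked block $i$, let $F_i=f_y(u)$, where $y$ is the index of its marked coordinate. Put $F_0=f_0=0$.

At *stage* $i$, block $i$ is in state $B$ and all later blocks are in state $A$. Each earlier block is either in state $A$ or in the state of a fixed positive node. Let $S$ be the sum of these fixed nodes. Let $i_0$ be the last block with such a node, or $0$ if there is none. The *lead* of the stage is
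$$G=\mathbb E[F_i-F_{i_0}]\le2L .$$
We maintain the invariant $G\ge\frac12e^{dS}$, which implies $S\le\ln(4L)/d\le1/8$.

Since $\bar\sigma\le2\nu^k$ and $\beta\le2\nu^{k-1}$, estimate (3) shows that the vector $u^-$ of all negative coordinates satisfies $\mathbb Ee^{d\|u^-\|^2}\le e^{O(d^{4/5})}$, whatever the states. Thus $\|u^-\|\le1/8$ except with probability at most $\eta$. At stage 1 this gives $G\ge1-\eta$, so the invariant holds initially.

*Two approximate identities.* Fix a stage $i<m$ that satisfies the invariant. Write $\mathbb E_{XY}$ for the expectation with blocks $i$ and $i+1$ in states $X$ and $Y$, and all other states unchanged. Write $\approx$ for equality up to $e^{-\Omega(d)}$.

Except with probability $\eta$, the other blocks have total norm at most $1/4$. In that case, any two blocks of norm at most $1/6$ complete them to a point of $Q$. The exceptional event contributes only $O(L\eta)=e^{-\Omega(d)}$ to each expectation. We obtain two rules.

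1. Switching block $i$ or block $i+1$ between $A$ and $B$ changes the mean of $F_p$ by at most $e^{-\Omega(d)}$, provided that $p$ is not the switched block. To see this, condition on all other blocks and their marks. Appending fixed coordinates preserves the decomposition in Lemma 6(b), so Lemma 2 and (1) bound the change by $O(L\eta)$.

2. The function $P(s)=\mathbb E_{sB}[F_{i+1}-F_i]$ satisfies
$$P(0)\approx\sum_\ell\omega'_\ell\,P(s_\ell). \tag{6}$$
To see this, condition on everything except the value of the marked coordinate of block $i$. By Corollary 5, the difference of the two sides integrates the scores against a measure of variation at most $1+e^{4a}$ that annihilates polynomials of degree at most $d/2$. Lemma 2 and (1) apply again.

*Consequences.* We have $P\ge0$, because the mark of block $i+1$ is the correct label. Put $G'=\mathbb E_{AB}[F_{i+1}-F_{i_0}]$. Applying the first rule to $F_{i+1}$, $F_i$ and $F_{i_0}$ gives
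$$\int P\,d\pi=\mathbb E_{BB}[F_{i+1}-F_i]\approx G'-G. \tag{7}$$
In particular $G'\ge G-e^{-\Omega(d)}$. The first rule also gives
$$P(0)\approx\mathbb E_{0B}[F_{i+1}-F_{i_0}]+\mathbb E_{0A}[F_{i_0}-F_i].$$
The second term is nonnegative, since in those states $F_{i_0}$ is the score of the correct label. The integrand of the first term is nonnegative and does not depend on the mark of block $i$. By the last bound in Lemma 6(a), that term is at least $G'/8$. Hence
$$P(0)\ge G/9. \tag{8}$$

*The next stage.* Let $\epsilon=d^{-1/10}$. If $G'\ge(1+\epsilon)G$, put block $i$ in state $A$. The next stage has lead $G'$ and the same $S$.

Otherwise (7) gives $\int P\,d\pi\le2\epsilon G$. The shallow nodes then contribute at most $e^{4a}\cdot11a\cdot2\epsilon G=o(G)$ to (6). By (8) and Corollary 5,
$$2e^{-a}\sum_{s_\ell\text{ deep}}\nu_\ell\,P(s_\ell)\ge G/10 .$$
Now $\sum_\ell\nu_\ell e^{ds_\ell}\le3$ and $12e^{-a}<1/10$. So some deep node $s$ has $P(s)\ge2e^{ds}G$. Put block $i$ in state $s$. It becomes the reference block, $S$ increases by $s$, and the next stage has lead exactly $P(s)$.

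In both cases the invariant is preserved and the lead grows by a factor of at least $1+\epsilon$. At stage $m$ it is at least
$$\tfrac12(1+d^{-1/10})^{m-1}=e^{\Omega(d^{11/10})}>2L,$$
which is a contradiction. ■

## 4. Special Cases

### 4.1 Multiclass Classification

Theorem 8 applies already to ordinary one-versus-one classification with a polynomial margin.

**Corollary 11** *For all large $K$, there is a $K$-class task with input features $\|\Phi(x)\|\le K^2$ such that, for every target, any two classes are separated with margin 1 by a weight vector of norm at most 1. Nevertheless $R_s\ge R_m\ge K^{\Omega(\sqrt K)}$.*

**Proof** Take $M=K$ in Theorem 8 and put $\Phi(x)=\bigoplus_{y<z}\Gamma(x,y,z)$. To separate $y$ from $z$, place $w_h$ in the corresponding summand. ■

The lower bound covers multiclass SVMs with any input kernel, combined with any output features or class taxonomy.

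### 4.2 Label Sequence Learning

The two re-scalings also separate on an elementary task whose targets are defined on every input. An input $x=(x^1,\dots,x^K)$ is an ordering of a vocabulary of $K$ words. A target is a set $A$ of two keywords, and the correct label sequence tags the later one. We identify this sequence with the tagged position.

**Proposition 12** *The keyword task satisfies $R_m\le8$ and $R_s=\Theta(K^{1/3})$.*

**Proof** For both upper bounds use the weights $(\mathbf 1_A,1)/\sqrt3$, and write $\chi_t=\mathbf 1\{x^t\in A\}$. The scores $3^t(\chi_t-1/2)$ have margins at least $\triangle(y,z)=3^{\max\{y,z\}-1}$. The corresponding feature differences have norm at most $2\sqrt{15}\,\triangle(y,z)$, so $R_m\le8$.

For $R_s$, let $b=\lceil K^{1/3}\rceil$. Split the positions into at most $b$ consecutive segments of length at most $b^2$, numbered by $\operatorname{seg}(t)\in[b]$. The scores
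$$b\,\chi_t+\operatorname{seg}(t)-\sum_{t'>t,\ \operatorname{seg}(t')=\operatorname{seg}(t)}\chi_{t'}$$
have margin 1 and feature norm $O(b)$.

Conversely, suppose that slack re-scaling achieves ratio $L$, so that $L\ge1$. Subtracting $\Psi(x,1)$, we may assume $\|\Psi(x,t)\|\le L$. For uniform $x$ and $t'\ne t$, put
$$f_t(t')=\mathbb E\,\langle w_{\{x^t,x^{t'}\}},\Psi(x,t)\rangle=c_t+e_{tt'},$$
where $c_t\in[-L,L]$ is the mean over $t'$.

For fixed $t$, the vectors $w_{\{x^t,x^{t'}\}}$ are exchangeable. Hence $\mathbb E\|\sum_{t'}\alpha_{t'}w_{\{x^t,x^{t'}\}}\|^2\le2\|\alpha\|^2$ whenever $\sum_{t'}\alpha_{t'}=0$. Taking $\alpha_{t'}=e_{tt'}$ and applying the Cauchy-Schwarz inequality gives $\sum_{t'}e_{tt'}^2\le2L^2$.

Split $[-L,L]$ into at most $5L$ intervals of length at most $1/2$. At least $\frac12(K^2/(5L)-K)$ pairs $t>t'$ have $c_t$ and $c_{t'}$ in the same interval. For each such pair, the constraint $f_t(t')-f_{t'}(t)\ge1$ forces $e_{tt'}^2+e_{t't}^2\ge1/8$. Thus $\frac1{16}(K^2/(5L)-K)\le2L^2K$, which gives $K\le165L^3$. ■

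## 5. Conclusions

Freedom to choose a joint kernel does not make the large margin architectures equivalent. Pairwise comparisons can have an exponentially better ratio than every joint feature map, and we determined the worst-case exponent up to a constant factor for all large $M$ and $K\ge M$. Margin re-scaling can in turn have an exponentially better ratio than slack re-scaling. This advantage should be weighed against the arguments for slack re-scaling given by Tsochantaridis et al. (2005), although it requires a loss of exponential range and so does not arise for the Hamming loss.

Our bounds concern margins and, in Corollary 9, the soft-margin objective. They are not lower bounds on prediction error. For the gap between the two re-scalings with $K$ superpolynomial in $M$, we have only placed the worst-case value of $\ln R_s$ between $\Omega(\sqrt M\ln M+\ln K)$ and $O(\sqrt M\ln K)$. Its exact order in that range remains open.
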